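# Enforcing Meets Auditing: The Privacy Cost of Fair Post-Processing under Any Linear Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private post-processing makes a classifier fair by learning one Lagrange multiplier per constraint. Existing guarantees for such rules degrade polynomially with the number of constraints, although the disparities of a given classifier can often be measured privately at a logarithmic cost. We ask whether enforcing a fairness criterion is really harder than auditing it, and show that it is not. For every criterion made of linear constraints, we give an $\varepsilon$-differentially private procedure that outputs a single multiplier vector. Its sample size and accuracy are within polylogarithmic factors of those of the best $\varepsilon$-private auditor. For demographic parity with any number of classes and groups, the unfairness exceeds its target by $\tilde O\big((\pi_{\min}N)^{-1/2}+(\varepsilon\pi_{\min}N)^{-1}\big)$, which is optimal up to logarithms. The risk is that of the best fair classifier, up to the error of the scores and a negligible smoothing term. The upper bound extends to equalized odds and to unaware classifiers, up to the error of the first-phase estimates. The general procedure takes exponential time. For these three criteria we also give a polynomial-time $(\varepsilon,\delta)$-private version.

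**Keywords.** Multi-class classification, Fairness, Differential privacy, Metric entropy.

## 1 Introduction

A classifier built from personal data should treat groups comparably and should not reveal the records behind it. Post-processing is a convenient way to meet both demands, because only one vector remains to be learned once the scores are available. This paper studies how many private records that vector requires.

**Fairness.** Demographic parity and equalized odds are systems of linear constraints on a randomized classifier (Agarwal et al., 2018). An optimal fair rule shifts the class probabilities by Lagrange multipliers (Denis et al., 2024; Xian and Zhao, 2024). The number $M$ of constraints grows with the number of classes and the number of groups.

**Privacy.** To *audit* a classifier is to report its $M$ disparities. Under differential privacy this is a query release problem, and its cost depends on the geometry of the queries (Hardt and Talwar, 2010). For demographic parity it amounts to releasing a histogram, whose privacy error is of order $\log M/(\varepsilon N)$.

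**Enforcing & Auditing.** The DP2DP algorithm of Say, Denis and Pinot (2025) learns the multipliers by noisy gradient descent on a log-sum-exp objective. Its analysis covers two groups, has constants polynomial in the number of classes, and does not bound the risk. General private optimization also gives polynomial dependence, since the optimal privacy term for the Euclidean norm of the gradient is of order $\sqrt M/(\varepsilon N)$ (Arora et al., 2023). Yet the gradient of the DP2DP objective is just an audit of the current classifier. The difficulty is that many gradients are needed, and a small change in the multipliers can move many predictions. *Does enforcing a criterion with one private multiplier vector cost more than auditing it once?*

**Our contributions.** We show that it does not, up to polylogarithmic factors, for every linear criterion and under pure differential privacy.

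- We bound the cost of enforcing a criterion by a metric entropy $\Gamma$ of the set of individual contributions to its constraints (Theorem 5.1). The same quantity bounds the cost of auditing from below (Theorem 6.1).
- For several groups, equalized odds and unawareness, which are the three extensions left open by Say et al., $\Gamma$ is logarithmic in $M$ once scaled by the smallest group mass (Corollary 5.1).
- For parity between the class distributions of two equally likely groups, measured by any finite family of linear tests, we prove a matching lower bound on enforcing (Theorem 6.2). It also shows that the rate for multi-group demographic parity is optimal up to logarithms.

**Closely Related Work.** Xue and Yu (2026) control both unfairness and excess risk under privacy, for two classes and two groups. Jagielski et al. (2019) protect the sensitive attribute, and their in-processing method returns a mixture of classifiers. Noisy dual methods for allocation problems likewise average many iterates, under approximate privacy (Hsu et al., 2016; Huang and Zhu, 2018). Hsu et al. (2014) compute private prices under pure privacy with a sample cost that is polylogarithmic in the number of goods. Their cost is cubic in the inverse accuracy, and their auction needs a substitutes property that general fairness constraints lack.

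Our proof combines three known ideas.

- *Recursive regularization* turns small objective gaps into small gradients (Allen-Zhu, 2018; Foster et al., 2019). It was used under privacy by Arora et al. (2023) and for fair post-processing by Taturyan et al. (2024). Our $\ell_1$ version is close to Ekeland's (1974) variational principle.
- *Chaining* was used for private query release by Błasiok et al. (2019). We apply it to nonlinear objectives and claim nothing new for query release itself.
- *Duality of metric entropy* is known up to logarithms (Bourgain et al., 1989; Artstein et al., 2004; Milman, 2007). We give a short proof of the case we need.

## 2 Preliminaries on Linear Criteria & Privacy

Let $(W,Y)$ have law $\mathbb P$, where $Y\in[K]$, $K\ge2$, and $W\in\mathcal W$ is what the classifier sees. An aware classifier sees features and sensitive attribute, $W=(X,S)$, and an unaware one sees $W=X$. A classifier $g$ maps $\mathcal W$ to the simplex $\Sigma_K$, and its risk is $R(g)=1-\mathbb E\,g_Y(W)$. We write $B_1$ for the unit $\ell_1$ ball, and $C,c$ for positive absolute constants.

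**Linear criteria.** A criterion is given by measurable maps $a_1,\dots,a_K:\mathcal W\to\mathbb R^M$. The disparity vector and the unfairness of $g$ are
$$d(g)=\mathbb E\sum_k g_k(W)\,a_k(W),\qquad \mathcal U(g)=\|d(g)\|_\infty .$$
Let $R^*_\rho=\inf\{R(g):\mathcal U(g)\le\rho\}$. The criterion of Say et al. is $a_k(x,s)=s\,e_k/\mathbb P(S=s)$, with $s=\pm1$.

Fix a known compact convex set $\mathcal A$ that contains $0$ and every $a_k(w)$. Put
$$b=\max_{z\in\mathcal A}\|z\|_\infty,\qquad \sigma^2=\max_{m}\mathbb E\max_k a_{k,m}(W)^2\le b^2 .$$

**Definition 2.1.** Let $\mathcal N(\mathcal A,h)$ be the least number of closed sup-norm balls of radius $h$ that cover $\mathcal A$. The *entropy* of $\mathcal A$ at accuracy $\alpha$ is
$$\Gamma(\alpha)=\Gamma_{\mathcal A}(\alpha)=\sup_{h\ge\alpha}\,h\log\mathcal N(\mathcal A,h).$$

**Cell criteria.** Let $V$ take values in a finite set $\mathcal C$ of cells. Let $\mathcal P$ be a set of pairs of distinct cells in which every cell appears. Define
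$$\mathcal U_{\rm cell}(g)=\max_{(v,v')\in\mathcal P,\ k\in[K]}\big|\mathbb E[g_k(W)\mid V=v]-\mathbb E[g_k(W)\mid V=v']\big| .$$
Taking $V=S$ gives demographic parity, aware or not. Taking $V=(S,Y)$ and pairing cells with the same label gives equalized odds. These criteria are linear, because $\mathbb E[g_k\mid V=v]=\mathbb E[g_k\,\omega_v]$ with $\omega_v(w)=\mathbb P(V=v\mid W=w)/\mathbb P(V=v)$.

**Differential privacy.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-private if
$$\mathbb P(\mathcal M(D)\in O)\le e^\varepsilon\,\mathbb P(\mathcal M(D')\in O)+\delta$$
for all events $O$ and all datasets $D,D'$ that differ in one record. It is $\varepsilon$-private if $\delta=0$. We use the standard composition and group privacy properties (Dwork and Roth, 2014).

**Definition 2.2.** An *$\alpha$-auditor* receives i.i.d. pairs $(W_i,\hat Y_i)$ of inputs and predictions. For every law of these pairs, it estimates the vector $\mathbb E\,a_{\hat Y}(W)$ within $\alpha$ in sup norm, with probability at least $3/4$.

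## 3 NestDP: Learning the Multipliers Scale by Scale

**Phase 1.** A separate sample provides scores $\bar p:\mathcal W\to\Sigma_K$, and any estimates needed to define the maps $a_k$. We condition on these. The error of the scores is $\mathcal E=\mathbb E\|\bar p(W)-p(W)\|_\infty$, where $p_k(w)=\mathbb P(Y=k\mid W=w)$.

**Phase 2.** We receive $N$ i.i.d. copies of $W$. For a temperature $\beta>0$ and $\lambda\in\mathbb R^M$, let
$$\phi_w(\lambda)=\beta\log\sum_k e^{(\bar p_k(w)-\langle\lambda,a_k(w)\rangle)/\beta},\qquad g_{\lambda,k}(w)\propto e^{(\bar p_k(w)-\langle\lambda,a_k(w)\rangle)/\beta}.$$
Then $H=\mathbb E\,\phi_W$ satisfies $\nabla H(\lambda)=-d(g_\lambda)$. This is the smoothing used by DP2DP. We predict with the softmax rule $g_\lambda$ itself, since deterministic shifts may fail to be fair when the scores have atoms.

**i)** An outer loop adds a small $\ell_1$ penalty centred at the current point. This confines the next minimizer to a ball, whose radius halves at each round.

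**ii)** An inner loop minimizes over that ball by selecting nested regions with the exponential mechanism (McSherry and Talwar, 2007). Regions are measured in the seminorm
$$|u|_{\mathcal A}=\max_{z,z'\in\mathcal A}\langle z-z',u\rangle\le2b\|u\|_1 .$$
There are more regions to choose from at fine scales, but one record has less influence on the choice.

For a tolerance $\rho$ and an accuracy $\alpha$, set
$$J=\Big\lceil\log_2\frac{64b^2}{\beta\alpha^2}\Big\rceil,\quad t=\frac{\alpha}{4J},\quad L=\Big\lceil\log_2\frac{32b}{t}\Big\rceil,\quad h_l=2b\,2^{-l},\quad n=\lfloor N/J\rfloor .$$
Let $\mathcal V_l$ be the data-independent $h_l$-net of $B_1$ for $|\cdot|_{\mathcal A}$ given by Lemma B.1.

> **Algorithm 1 (NestDP).** Start from $y_0=0$ and $\Psi_0=(\rho+\alpha/2)\|\cdot\|_1$. For $j=0,\dots,J-1$:
>
> 1. Set $\Psi_{j+1}=\Psi_j+t\|\cdot-y_j\|_1$ and $r_j=2^{1-j}/t$.
> 2. On a fresh block of $n$ records, define for $u\in B_1$
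> $$f_w(u)=\frac{\phi_w(y_j+r_ju)-\phi_w(y_j)}{r_j},\qquad \hat G(u)=\frac1n\sum_i f_{W_i}(u)+\frac{\Psi_{j+1}(y_j+r_ju)}{r_j}.$$
> 3. Set $\mathcal B_0=B_1$. For $l=1,\dots,L$, consider the nonempty regions $\{u\in\mathcal B_{l-1}:|u-v|_{\mathcal A}\le h_l\}$, indexed by $v\in\mathcal V_l$. Draw $\mathcal B_l$ among them, giving a region $\mathcal B$ probability proportional to
> $$\exp\Big(-\frac{\varepsilon n}{4Lh_l}\min_{\mathcal B}\hat G\Big).$$
> 4. Let $\hat u$ minimize $\Psi_{j+1}(y_j+r_ju)$ over $\mathcal B_L$, and set $y_{j+1}=y_j+r_j\hat u$.
>
> **Output** $\hat g=g_{y_J}$.

## 4 Privacy guarantees

**Theorem 4.1.** *NestDP is $\varepsilon$-differentially private.*

*Sketch of proof.* On a region of diameter $h$, replacing one record changes $\hat G$ by a constant plus a term of size at most $h/n$. The constant cancels in the selection probabilities. The full proof is in Appendix C.

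**Discussion.** The whole record is protected, with no condition on the data or on $\beta$. If Phase 1 is $\varepsilon$-private on its own sample, the complete pipeline is $\varepsilon$-private.

## 5 Fairness guarantees

**Theorem 5.1.** *Let $\varepsilon,\gamma\in(0,1]$, $0\le\rho\le b$, $0<\alpha\le b$ and $0<\beta\le1/\log(eK)$. Suppose that some classifier has unfairness at most $\rho$. Put*
$$\ell=\log\frac{eKMb}{\alpha\beta\gamma},\qquad \alpha_0=\frac{\alpha}{2048\,J\log(2M)}\ge\frac{c\,\alpha}{\ell^2}.$$
*If*
$$N\ge C\ell^7\left(\frac{\sigma^2}{\alpha^2}+\frac{\Gamma(\alpha_0)}{\varepsilon\alpha}\right),\tag{1}$$
*then, with probability at least $1-\gamma$,*
$$\mathcal U(\hat g)\le\rho+\alpha\qquad\text{and}\qquad R(\hat g)\le R^*_\rho+2\mathcal E+\beta\log(eK).$$

*Sketch of proof.* The selection at scale $h_l$ loses about $h_l\log|\mathcal V_l|/(\varepsilon n)$, up to logarithms. Entropy duality bounds the numerator by $\Gamma$, so each round halves the optimality gap of the penalized objective. The final point is then almost stationary, while the added penalties have total slope only $\alpha/4$. Stationarity along the axes gives fairness, and stationarity towards the origin gives the risk bound. The full proof is in Appendix D.

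For cell criteria, let $\pi_0\le1/2$. Suppose that Phase 1 provides functions $\bar\omega_v\ge0$ and a number $\Delta\le1/4$ such that
$$\sum_v\bar\omega_v\le\frac1{\pi_0},\qquad \max_v\mathbb E|\bar\omega_v-\omega_v|\le\Delta .$$
The true $\omega_v$ satisfy the first condition when every cell has mass at least $\pi_0$. Below, $M=K|\mathcal P|$, $b=1/\pi_0$, and $R^*_\rho$ refers to $\mathcal U_{\rm cell}$.

**Corollary 5.1.** *Let $\rho\in[0,1]$ and $\alpha\in(0,1]$, with $\varepsilon,\beta,\gamma$ as above. If*
$$\pi_0N\ge C\ell^8\left(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}\right),\tag{2}$$
*then NestDP, run with the plug-in criterion at tolerance $\rho+2\Delta$, satisfies with probability at least $1-\gamma$*
$$\mathcal U_{\rm cell}(\hat g)\le\rho+4\Delta+\alpha\qquad\text{and}\qquad R(\hat g)\le R^*_\rho+2\mathcal E+\beta\log(eK).$$
*For aware demographic parity with group masses at least $\pi_0$, a further $N$ unlabeled records give $\Delta=\alpha/4$, under $\varepsilon$-privacy and with probability at least $1-\gamma$.*

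**Proposition 5.1.** *For $\delta\in(0,1)$, the conclusion of Corollary 5.1 is also achieved by a polynomial-time $(\varepsilon,\delta)$-private procedure, with $\varepsilon$ replaced by $\varepsilon/\sqrt{\log(2/\delta)}$ in (2).*

**Discussion.** For aware demographic parity, the fairness guarantee holds for every distribution of features and every choice of scores. The number of classes enters only through logarithms, and the number of groups only through logarithms and $\pi_0$. The temperature also enters only through $\ell$, so the smoothing term in the risk can be made polynomially small. We have not optimized the logarithmic factors, and for two groups and fixed $K$ they are larger than those stated for DP2DP.

## 6 Lower bounds

In this section the convex hull of the vectors $a_k(w)$ is assumed to be compact and to contain $0$, and we take it as $\mathcal A$.

**Theorem 6.1.** *If $\alpha\le b/6$, every $\varepsilon$-private $\alpha$-auditor needs at least*
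$$c\left(\frac{b^2}{\alpha^2}+\frac{\Gamma(2\alpha)}{\varepsilon\alpha}\right)$$
*records.*

Comparing this bound with (1) answers our question.

**Corollary 6.1.** *In the setting of Theorem 5.1, suppose that an $\varepsilon$-private $(\alpha_0/2)$-auditor exists for $N_0$ records. Then $C\ell^7N_0$ records suffice for the conclusions of that theorem.*

A converse holds for parity criteria. For $Q\in[-1,1]^{M\times K}$ and at least two groups, let
$$\mathcal U_Q(g)=\max_{s,s'}\big\|Q\big(\mathbb E[g\mid S=s]-\mathbb E[g\mid S=s']\big)\big\|_\infty .$$
Let $\Gamma_Q$ and $D_Q$ be the entropy and the sup-norm diameter of $Q\Sigma_K$. Let $\pi_{\min}$ be the smallest group mass.

**Theorem 6.2.** *Fix the group masses and let $\alpha\le D_Q/18$. Consider an $\varepsilon$-private procedure that is given the true scores and outputs an arbitrary randomized aware classifier $\hat g$. Suppose that for every law with these group masses, with probability at least $3/4$,*
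$$\mathcal U_Q(\hat g)\le\alpha\qquad\text{and}\qquad R(\hat g)\le R_0^*+\pi_{\min}\alpha .$$
*Then*
$$\pi_{\min}N\ge c\left(\frac{D_Q^2}{\alpha^2}+\frac{\Gamma_Q(6\alpha)}{\varepsilon\alpha}\right).$$

**Discussion.** The identity matrix gives demographic parity. There $D_Q=1$ and $\Gamma_Q(6\alpha)\ge\frac13\log K$, so (2) is optimal up to logarithms for any number of groups.

For two equally likely groups and any $Q$, Theorem 5.1 applies with $b=2D_Q$ and $\Gamma(\alpha)\le8\Gamma_Q(\alpha/4)$. The two bounds then match up to polylogarithmic factors in the sample size and the accuracy. In particular, mixtures of many classifiers have no polynomial advantage over a single multiplier vector.

The entropy depends on more than the number of constraints. For ordered classes compared through their distribution functions, $\Gamma_Q\le\log K$. For a Hadamard matrix $Q$, which also has $K$ rows, $\Gamma_Q(\alpha)$ is of order $\min\{\sqrt K,1/\alpha\}$ up to logarithms. Appendix E verifies these claims.

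## 7 Perspectives

Three questions remain open. The nets of NestDP can be exponentially large, and we do not know whether (2) is attainable in polynomial time with $\delta=0$. The correct powers of the logarithms are unknown. Finally, for equalized odds and unawareness, it would be useful to remove the term $\Delta$ by using labels or sensitive attributes in Phase 2, while keeping a single multiplier vector.

# APPENDIX

**Organization of the appendix.** Appendix A states the standard tools, and Appendix B proves two lemmas. Appendices C, D and E prove the results of Sections 4, 5 and 6.

## A Standard tools

**(T1) Nemirovski's inequality** (Dümbgen et al., 2010). Independent centred vectors $\xi_i\in\mathbb R^K$ satisfy
$$\mathbb E\Big\|\sum_i\xi_i\Big\|_\infty^2\le C\log(2K)\sum_i\mathbb E\|\xi_i\|_\infty^2 .$$

For the next two tools, let $\mathcal F\ni0$ be a separable class of functions with $|f|\le b$ and $\mathbb Ef^2\le\sigma^2$. Let $\Xi=\sup_{f\in\mathcal F}|\frac1n\sum_if(W_i)-\mathbb Ef|$.

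**(T2) Symmetrization and Dudley's bound.** If $\mathcal N_2(\eta)$ is the covering number of $\mathcal F$ in the empirical $L_2$ norm, then for $0<\eta_0\le b$,
$$\mathbb E\,\Xi\le C\eta_0+\frac C{\sqrt n}\,\mathbb E\int_{\eta_0}^b\sqrt{\log\mathcal N_2(\eta)}\,d\eta .$$

**(T3) Talagrand's inequality** (Bousquet, 2002). With probability at least $1-e^{-x}$,
$$\Xi\le2\,\mathbb E\,\Xi+\sigma\sqrt{2x/n}+Cbx/n .$$

**(T4) Exponentiated gradient.** Against $T$ linear losses with coefficient vectors bounded by $\Lambda$ in sup norm, exponentiated gradient on $B_1\subset\mathbb R^M$ has regret at most $C\Lambda\sqrt{T\log(2M)}$.

We also use two properties of the functions $f_w$ of Algorithm 1. Since $\nabla f_w$ is an average of the vectors $-a_k(w)$,
$$|f_w(u)-f_w(u')|\le\max_k|\langle a_k(w),u-u'\rangle| .\tag{3}$$
Since $0\in\mathcal A$, both $f_w$ and $f_w-f_{w'}$ have gradients in $\mathcal A-\mathcal A$. They are therefore 1-Lipschitz for $|\cdot|_{\mathcal A}$.

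## B Technical lemmas

Write $\kappa=\log(2M)$. The first lemma converts a cover of $\mathcal A$ into a cover of the multipliers.

**Lemma B.1.** *For each $l\ge1$ there is a set $\mathcal V_l$ such that every $u\in B_1$ is within $h_l$ of $\mathcal V_l$ for $|\cdot|_{\mathcal A}$, and*
$$\log|\mathcal V_l|\le2(l+1)\log\mathcal N\big(\mathcal A,h_l/(16\kappa)\big).$$

*Proof.* Let $\eta=h_l/4$ and
$$\Phi(\theta)=\log\Big(\frac1{2M}\sum_m(e^{\theta_m}+e^{-\theta_m})\Big).$$
This function is convex, with $\Phi(0)=0$ and $\Phi(\theta)\ge\|\theta\|_\infty-\kappa$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, and hence so is $\nabla\Phi$.

Fix $u\in B_1$. Let $\theta$ maximize $\langle\theta,u\rangle-\Phi(\theta)$ over the compact convex set $\Theta=(\kappa/\eta)(\mathcal A-\mathcal A)$. Optimality gives $\langle\theta'-\theta,u-\nabla\Phi(\theta)\rangle\le0$ for all $\theta'\in\Theta$. Convexity gives $\langle\theta,\nabla\Phi(\theta)\rangle\ge\Phi(\theta)$. Taking the supremum over $\theta'$,
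$$\frac\kappa\eta\,|u-\nabla\Phi(\theta)|_{\mathcal A}\le\langle\theta,u-\nabla\Phi(\theta)\rangle\le\|\theta\|_\infty-\Phi(\theta)\le\kappa .$$
Thus $u$ is within $\eta$ of $\nabla\Phi(\theta)$ for $|\cdot|_{\mathcal A}$.

Take an $\eta/(4\kappa)$-net of $\mathcal A$. Its pairwise differences, multiplied by $\kappa/\eta$, form a $1/2$-net of $\Theta$ in sup norm. Let $\mathcal V$ be the image of this net under $\nabla\Phi$. Then $|\mathcal V|\le\mathcal N(\mathcal A,\eta/(4\kappa))^2$ and
$$B_1\subset\mathcal V+\{|\cdot|_{\mathcal A}\le\eta\}+\tfrac12B_1 .$$
Applying this inclusion $l+1$ times gives
$$B_1\subset\sum_{i=0}^l2^{-i}\mathcal V+\{|\cdot|_{\mathcal A}\le2\eta\}+2^{-l-1}B_1 .$$
Each of the last two sets has radius at most $h_l/2$ for $|\cdot|_{\mathcal A}$. So we may take $\mathcal V_l=\sum_{i=0}^l2^{-i}\mathcal V$. ∎

The second lemma controls the sampling error in one round.

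**Lemma B.2.** *Let $f_w$ satisfy (3) and $f_w(0)=0$. Let $0<\tau\le b$, $\gamma'\in(0,1)$ and $\ell_0=\log(eKMb/(\tau\gamma'))$. If $n\ge C\ell_0^4(\sigma^2/\tau^2+b/\tau)$, then with probability at least $1-\gamma'$,*
$$\Xi:=\sup_{u\in B_1}\Big|\frac1n\sum_if_{W_i}(u)-\mathbb Ef_W(u)\Big|\le\tau .$$

*Proof.* Put $A_m(w)=\max_ka_{k,m}(w)^2$ and $\hat\sigma^2=\max_m\frac1n\sum_iA_m(W_i)$. By (3) and convexity, $f_w(u)^2\le\sum_m|u_m|A_m(w)$. So the functions are bounded by $b$, have second moment at most $\sigma^2$, and have empirical norm at most $\hat\sigma$.

We cover the class by Maurey's sampling argument. Given $u$, let $\tilde u$ average $q$ independent vectors, each equal to $\operatorname{sign}(u_m)e_m$ with probability $|u_m|$, and to $0$ otherwise. By (3) and (T1), conditionally on the sample,
$$\mathbb E_{\tilde u}\,\frac1n\sum_i\big(f_{W_i}(\tilde u)-f_{W_i}(u)\big)^2\le\frac{C\log(2K)\,\hat\sigma^2}{q}.$$
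There are at most $(2M+1)^q$ values of $\tilde u$, and the zero function alone is a cover when $\eta\ge\hat\sigma$. Hence $\log\mathcal N_2(\eta)\le C\hat\sigma^2\ell_0^2/\eta^2$ for all $\eta>0$.

Next, $e^x\le1+(e-1)x$ on $[0,1]$. Applying this to $A_m/b^2$ and bounding a maximum by a log-sum-exp gives
$$\mathbb E\hat\sigma^2\le(e-1)\sigma^2+\frac{b^2\log M}{n}.$$
Use (T2) with $\eta_0$ a small constant multiple of $\tau$. This gives
$$\mathbb E\,\Xi\le\frac\tau4+C\ell_0^2\Big(\frac\sigma{\sqrt n}+\frac{b\sqrt{\ell_0}}n\Big).$$
The claim follows from (T3) with $x=\log(1/\gamma')$. ∎

## C Details on the privacy analysis

*Proof of Theorem 4.1.* Fix a round $j$ and a level $l$, and condition on all earlier selections. Then $y_j$, $\Psi_{j+1}$, $\mathcal B_{l-1}$ and the list of candidate regions are fixed. The set $\mathcal B_{l-1}$ has diameter at most $2h_{l-1}=4h_l$ for $|\cdot|_{\mathcal A}$. This includes the case $l=1$, since $B_1$ has diameter at most $4b$.

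Replacing a record $w$ of the current block by $w'$ changes $\hat G$ by $(f_{w'}-f_w)/n$. On $\mathcal B_{l-1}$, this function takes its values in an interval of length $4h_l/n$. The change in $\min_{\mathcal B}\hat G$ lies in that same interval for every candidate $\mathcal B$. After normalization, each selection probability therefore changes by a factor of at most $e^{\varepsilon/L}$.

By composition, the $L$ selections of a round are $\varepsilon$-private. Step 4 does not use the data, and each record is used in at most one round. ∎

## D Fairness proofs

### D.1 One round

We use the notation of Theorem 5.1. Note that $J,L,\kappa\le C\ell$ and $t/32<h_L\le t/16$. One ball of radius $b/3$ cannot cover $\mathcal A$, so
$$\Gamma(\alpha_0)\ge\tfrac13b\log2 .\tag{4}$$
In particular (1) implies $n\ge N/(2J)$. Put $\gamma'=\gamma/(2J)$, and let $F_j=H+\Psi_j$.

**Lemma D.1.** *Assume (1). Conditionally on the previous rounds, with probability at least $1-\gamma/J$,*
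$$F_{j+1}(y_{j+1})\le\min_{y_j+r_jB_1}F_{j+1}+r_jt/2 .$$

*Proof.* The candidate regions at level $l$ cover $\mathcal B_{l-1}$, so one of them contains a minimizer of $\hat G$ over $\mathcal B_{l-1}$. Compare the weight of that region with the total weight of the bad regions. With probability at least $1-\gamma'/L$,
$$\min_{\mathcal B_l}\hat G\le\min_{\mathcal B_{l-1}}\hat G+\frac{4Lh_l}{\varepsilon n}\log\frac{L|\mathcal V_l|}{\gamma'} .$$
Since $h_l/(16\kappa)\ge\alpha_0$, Lemma B.1 gives $h_l\log|\mathcal V_l|\le32\kappa(l+1)\Gamma(\alpha_0)$. Summing over $l$, and using $\sum_lh_l\le2b$ and (4), the total loss is at most $C\ell^4\Gamma(\alpha_0)/(\varepsilon n)$. By (1), this is at most $t/8$.

The data term of $\hat G$ varies by at most $2h_L\le t/8$ on $\mathcal B_L$, and $\hat u$ minimizes the remaining term there. Hence, with probability at least $1-\gamma'$,
$$\hat G(\hat u)\le\min_{B_1}\hat G+t/4 .\tag{5}$$

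The block is independent of $y_j$. By (1) and (4), Lemma B.2 applies with $\tau=t/8$. So, with probability at least $1-\gamma'$, the function $\hat G$ is uniformly within $t/8$ of
$$u\mapsto\big(F_{j+1}(y_j+r_ju)-H(y_j)\big)/r_j .$$
Combining this with (5) proves the lemma. ∎

### D.2 Proof of Theorem 5.1

Work on the event that Lemma D.1 holds in every round, which has probability at least $1-\gamma$. Let $g^*$ be any classifier with $\mathcal U(g^*)\le\rho$, and write $\operatorname{Acc}(g)=\mathbb E\langle\bar p(W),g(W)\rangle$. A log-sum-exp dominates every average of its arguments, so for all $\lambda$,
$$H(\lambda)\ge\operatorname{Acc}(g^*)-\langle\lambda,d(g^*)\rangle\ge\operatorname{Acc}(g^*)-\rho\|\lambda\|_1 .\tag{6}$$

**The gap halves.** We show by induction that
$$F_j(y_j)\le\inf F_j+E_j,\qquad E_j=2^{1-j}.$$
For $j=0$, inequality (6) gives $F_0\ge0$, while $F_0(0)\le1+\beta\log K\le2$.

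Assume the claim for $j$. If $\|\lambda-y_j\|_1>r_j=E_j/t$, then
$$F_{j+1}(\lambda)>\inf F_j+E_j\ge F_j(y_j)=F_{j+1}(y_j).$$
The infimum of $F_{j+1}$ is therefore attained in $y_j+r_jB_1$. Lemma D.1 gives the claim for $j+1$, because $r_jt/2=E_{j+1}$.

**The last point is almost stationary.** Put $y=y_J$, $d=d(g_y)$ and $E=E_J\le\beta\alpha^2/(32b^2)$. The second derivative of $\phi_w$ along $v$ is $1/\beta$ times the variance of $\langle a_k(w),v\rangle$ under the softmax weights. Hence
$$H(y+v)\le H(y)-\langle d,v\rangle+\frac{b^2\|v\|_1^2}{2\beta}.$$
Let $\zeta=\sqrt{2\beta E}/b$ and $\|v\|_1=\zeta$. The last term then equals $E$, and $2E\le\alpha\zeta/4$. The $J$ added penalties increase by at most $Jt\zeta=\alpha\zeta/4$ between $y$ and $y+v$. Thus $F_J(y+v)\ge F_J(y)-E$ implies
$$\langle d,v\rangle\le\Big(\rho+\frac\alpha2\Big)\big(\|y+v\|_1-\|y\|_1\big)+\frac{\alpha\zeta}2 .\tag{7}$$

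**Fairness.** Taking $v=\pm\zeta e_m$ in (7) gives $|d_m|\le\rho+\alpha$ for every $m$.

**Risk.** If $\|y\|_1\ge\zeta$, taking $v=-\zeta y/\|y\|_1$ in (7) gives $\langle y,d\rangle\ge\rho\|y\|_1$. Otherwise,
$$\rho\|y\|_1-\langle y,d\rangle\le2b\zeta\le\beta .$$
In both cases $\langle y,d\rangle\ge\rho\|y\|_1-\beta$.

A log-sum-exp equals the softmax average of its arguments plus $\beta$ times an entropy. So $H(y)\le\operatorname{Acc}(g_y)-\langle y,d\rangle+\beta\log K$. Together with (6), this gives
$$\operatorname{Acc}(g_y)\ge\operatorname{Acc}(g^*)-\beta\log(eK).$$
Finally, $|R(g)-1+\operatorname{Acc}(g)|\le\mathcal E$ for every $g$. Taking the infimum over $g^*$ completes the proof. ∎

### D.3 Proof of Corollary 5.1

For $z\in\mathbb R^{\mathcal C\times[K]}$, let $\mathsf Dz=(z_{v,k}-z_{v',k})_{(v,v')\in\mathcal P,\,k\in[K]}$. The plug-in criterion is
$$a_k(w)=\mathsf D\big(\bar\omega(w)\otimes e_k\big),\qquad \mathcal A=\mathsf D(\pi_0^{-1}B_1).$$
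Then $b=1/\pi_0$ and
$$\sigma^2\le\pi_0^{-1}\max_{v,v'}\mathbb E(\bar\omega_v+\bar\omega_{v'})\le3/\pi_0 .$$

Round each coordinate of $z\in\pi_0^{-1}B_1$ towards zero, to a multiple of $h/2$. The result is a sum of at most $2/(\pi_0h)$ signed basis vectors of length $h/2$. The map $\mathsf D$ is 2-Lipschitz in sup norm. Hence, at every accuracy,
$$\Gamma\le2\pi_0^{-1}\log(2K|\mathcal C|+1)\le C\ell/\pi_0 ,$$
and (2) implies (1).

The plug-in unfairness of any classifier differs from $\mathcal U_{\rm cell}$ by at most $2\Delta$. So every classifier with $\mathcal U_{\rm cell}\le\rho$, including the constant ones, is feasible at tolerance $\rho+2\Delta$. Theorem 5.1 gives both bounds.

For aware demographic parity, let $\pi_v$ be the mass of group $v$. Add Laplace noise of scale $2/(\varepsilon N)$ to the empirical group frequencies, and raise each result to at least $\pi_0$. This defines $\varepsilon$-private estimates $\bar\pi_v$. By Bernstein's inequality, the Laplace tail bound and (2), with probability at least $1-\gamma$ we have $|\bar\pi_v-\pi_v|\le\alpha\pi_v/8$ for all $v$. The functions $\bar\omega_v(x,s)=\mathbf 1(s=v)/\bar\pi_v$ then satisfy
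$$\mathbb E|\bar\omega_v-\omega_v|=|\pi_v/\bar\pi_v-1|\le\alpha/4 .\qquad∎$$

### D.4 Proof of Proposition 5.1

The proofs above use Steps 3 and 4 only through their privacy and through (5). We replace them by private mirror descent, as in Talwar et al. (2014).

At $\lambda=y_j+r_ju$, the gradient of the data term of $\hat G$ is $-\mathsf D\hat z$, where
$$\hat z=\frac1n\sum_i\bar\omega(W_i)\otimes g_\lambda(W_i).$$
The vector $\hat z$ has $\ell_2$ sensitivity at most $2/(\pi_0n)$. Run $T=\lceil C_1\ell/(\pi_0t)^2\rceil$ steps of exponentiated gradient on $\hat G$, with $C_1$ a large constant. At each step, add to $\hat z$ independent Gaussian noise of standard deviation
$$\varsigma=\frac{6\sqrt{T\log(2/\delta)}}{\varepsilon\pi_0n}.$$
Return the average iterate as $\hat u$. By Rényi composition for the Gaussian mechanism (Mironov, 2017), the round is $(\varepsilon,\delta)$-private.

With probability at least $1-\gamma'/2$, all noisy subgradients are bounded in sup norm by $\Lambda=C(1/\pi_0+\varsigma\sqrt\ell)$. Let $u^*$ minimize $\hat G$, and let $u_i$ and $Z_i$ be the iterates and the noises. The martingale $\sum_i\langle\mathsf DZ_i,u_i-u^*\rangle$ has conditionally Gaussian increments of variance at most $16\varsigma^2$. It is therefore at most $C\varsigma\sqrt{T\ell}$ in absolute value, with probability at least $1-\gamma'/2$. By (T4) and convexity,
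$$\hat G(\hat u)-\min_{B_1}\hat G\le\frac{C\sqrt\ell}{\pi_0\sqrt T}+\frac{C\ell\sqrt{\log(2/\delta)}}{\varepsilon\pi_0n}\le\frac t4 .$$
This is (5). There are $JT$ gradient steps in total, so the running time is polynomial. ∎

## E Lower bound proofs

Both lower bounds follow from one lemma. Its first part is the packing argument of Hardt and Talwar (2010).

**Lemma E.1.** *Let $z$ be an $\mathbb R^M$-valued function of a record. Suppose that the convex hull $\mathcal Z$ of its range is compact, with sup-norm diameter $D$. Each of $N$ independent records is drawn from an unknown law $\nu$ with probability $\pi$, and from a fixed law otherwise. Suppose that, for every $\nu$, an $\varepsilon$-private estimator is within $\alpha\le D/6$ of $\mathbb E_\nu z$ with probability at least $3/4$. Then*
$$\pi N\ge\max\left\{\frac{3\,\Gamma_{\mathcal Z}(2\alpha)}{8\varepsilon\alpha},\ \frac{D^2}{54\alpha^2}\right\}.$$

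*Proof.* Let $h\ge2\alpha$ with $m=\mathcal N(\mathcal Z,h)\ge2$. There are laws $\nu_1,\dots,\nu_m$ whose means are pairwise more than $h$ apart. Put $\theta=2\alpha/h$ and $\nu_i'=(1-\theta)\nu_1+\theta\nu_i$. Let $O_i$ be the event that the estimate is within $\alpha$ of the mean of $\nu'_i$. These events are disjoint.

Couple the datasets for $\nu_i'$ and $\nu_1'$ so that they differ in $B$ records, with $\mathbb EB\le\pi N\theta$. Let $P$ be the conditional probability of $O_i$ given the first of these datasets, so that $\mathbb EP\ge3/4$. By group privacy and Jensen's inequality,
$$\mathbb P_{\nu_1'}(O_i)\ge\mathbb E[Pe^{-\varepsilon B}]\ge\mathbb EP\cdot\exp\Big(-\varepsilon\frac{\mathbb E[PB]}{\mathbb EP}\Big)\ge\frac34e^{-4\varepsilon\pi N\theta/3}.$$
These probabilities sum to at most $1/4$ over $i\ge2$. Thus $4\varepsilon\pi N\theta/3\ge\log(3(m-1))\ge\log m$, which gives the first bound.

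For the second bound, take two laws whose means are $D$ apart. Mix them with weights $(1\pm\theta)/2$, in both orders, where $\theta=3\alpha/D\le1/2$. The two mixtures have means $3\alpha$ apart, and the Kullback–Leibler divergence between the resulting samples is at most $3\pi N\theta^2$. The estimator distinguishes them with both error probabilities at most $1/4$. Pinsker's inequality gives $3\pi N\theta^2\ge1/2$. ∎

*Proof of Theorem 6.1 and Corollary 6.1.* Apply Lemma E.1 with $\pi=1$ and $z(w,k)=a_k(w)$. The diameter of $\mathcal A$ is at least $b$, because $0\in\mathcal A$. For the corollary, use the theorem at accuracy $\alpha_0/2$, together with $\sigma\le b$ and $\alpha_0\le\alpha$. ∎

*Proof of Theorem 6.2.* Let $s_0$ be a smallest group and $s_1$ another group. In group $s_0$, let $X=Y$ have an unknown law $q\in\Sigma_K$. In all other groups, let $X=0$ and let $Y$ be uniform. The true scores do not depend on $q$.

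Consider the classifier that predicts $X$ in group $s_0$ and draws from $q$ elsewhere. It is exactly fair and attains the Bayes risk. The excess risk of $\hat g$ is therefore $\pi_{\min}$ times its error rate in group $s_0$. On the success event this error rate is at most $\alpha$, so
$$\big\|\mathbb E[\hat g\mid S=s_0]-q\big\|_1\le2\alpha .$$
Fairness then gives $\|Q\hat g(0,s_1)-Qq\|_\infty\le3\alpha$. Thus $Q\hat g(0,s_1)$ is an $\varepsilon$-private estimator of $Qq$. Apply Lemma E.1 with $\pi=\pi_{\min}$ and accuracy $3\alpha$. ∎

**Details on the discussion.**

*Two equally likely groups.* Subtracting the first column of $Q$ from every column leaves $\mathcal U_Q$ unchanged. We may therefore take $a_k(x,s)=2sQ(e_k-e_1)$ and $\mathcal A=2(Q\Sigma_K-Q\Sigma_K)$. Then $b=2D_Q$ and $\mathcal N(\mathcal A,h)\le\mathcal N(Q\Sigma_K,h/4)^2$. This gives $\Gamma(\alpha)\le8\Gamma_Q(\alpha/4)$.

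*Identity matrix.* The $K$ columns are at distance 1 from each other, so $\mathcal N(\Sigma_K,1/3)\ge K$.

*Ordered classes.* A distribution function rounded down to multiples of $h$ is determined by $\lfloor1/h\rfloor$ crossing points in $[K]$. Hence $\Gamma_Q\le\log K$.

*Hadamard matrix.* Maurey's sampling argument and a grid give
$$\log\mathcal N(Q\Sigma_K,h)\le\min\big\{C\log^2(2K)/h^2,\ K\log(1+1/h)\big\},$$
which is the upper bound. Conversely, $\|Qv\|_\infty\ge\|v\|_2$. For $m\le K/2$, the Gilbert–Varshamov bound provides $e^{m/8}$ uniform distributions on $m$ classes that are pairwise at Euclidean distance at least $(2m)^{-1/2}$. Taking $m$ of order $\min\{K,\alpha^{-2}\}$ gives $\Gamma_Q(\alpha)\ge c\min\{\sqrt K,1/\alpha\}$ for $\alpha\le1/3$.
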